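# ZERO-INFLATED BINOMIAL AND LOG-CONCAVE WEEKLY COUNTS UNDER A CHANGE OF THE FIRST DAY OF THE WEEK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weekly counts of rain days have been modeled as independent binomial variables with an extra mass at zero. The first day of the week is a convention, so we ask whether one daily record can obey such a model under several conventions at once. For weeks of $N$ days, we show that every positive log-concave distribution on $\{0,\dots,N\}$ can hold, with independent counts, under all $N$ conventions. Equivalently, it is the common law of independent block sums of some stationary zero-one sequence. Conversely, a positive distribution with this property is within a factor $N$ of a log-concave sequence, and is log-concave if $N=2$. For the zero-inflated binomial, our conditions involve a single inflation ratio $R$. We find its exact threshold for any two conventions, which is $N^2$ when they differ by one day. For all conventions together, $R\le 2N/(N-1)$ is sufficient and $R\le 2N$ is necessary; the gap for $N\ge3$ remains open. The same conditions govern the regression model with Lipschitz parameter functions, up to a vanishing total variation error. Finally, a stationary irreducible finite-state hidden Markov model can produce independent counts with positive zero inflation only if its period is a multiple of $N$.

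*Key words and phrases:* Burke property, log-concavity, temporal aggregation, weather data, zero inflation

## 1 Introduction

Rain is recorded daily but is often analyzed by the week. Cao and Yao (2012) counted the rain days per week at Edmonton and found too many dry weeks for a binomial model. They used a likelihood in which the weekly counts are independent, with mass function

$$
f_t(x)=\pi_1(t)I(x=0)+\{1-\pi_1(t)\}\binom Nx p(t)^x\{1-p(t)\}^{N-x},\qquad x=0,\dots,N, \tag{1}
$$

at time $t$. Here $N=7$, and $\pi_1$ and $p$ are smooth functions. This is a nonparametric form of the zero-inflated binomial regression of Hall (2000).

One analyst starts the week on Sunday and another on Monday. Both fit (1) to the same daily record. Can both be right? Can seven analysts, one for each starting day, all be right?

If $\pi_1=0$ and $p$ is constant, independent days make all of them right. If $\pi_1>0$, the obvious mechanism dries out whole weeks at random. An analyst with another starting day sees each such spell cut in two, which makes neighboring counts dependent. The question is whether a different daily mechanism can hide this dependence. For a general count distribution it reads: which laws can the independent block sums of a stationary zero-one sequence have?

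We have not found this question in the literature. Moran (1967) and Shepp (see Goldman 1967) constructed non-Poisson point processes with Poisson counts. They keep the usual law of the counts, whereas we keep independence and change the law.

The closest results concern mass transport, because moving the week boundary transfers rain days from each week to the next. Evans, Majumdar, and Zia (2004) showed that transfers made independently at each site preserve a product law only when that law factors as a convolution. Such transfers cannot give even a one-day shift of (1) for even $N$ and $\pi_1>0$, since the generating function then has no real zero. Fajfrová, Gobron, and Saada (2016) studied product invariant laws for continuous-time transfers. Our problem has a further constraint: $N$ successive transfers, each of at most one unit per week, must move every count by exactly one week. The box-ball system of Takahashi and Matsukidaira (1997) transfers mass deterministically with a carrier. Croydon and Sasada (2019) characterized its invariant product laws, which are of truncated geometric type, by a local balance equation.

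We use the same balance equation, an idea that goes back to Burke (1956), together with the reflection move of overrelaxed slice sampling (Neal 2003). The new step is that, under log-concavity, the carriers for all starting days fit together into one zero-one sequence. Hence every positive log-concave law can hold for all starting days at once. We also prove necessary conditions, which settle the problem for positive laws when $N=2$. For the zero-inflated binomial we settle the problem of two analysts for every $N$ and every pair of starting days. For all $N$ analysts and $N\ge3$, we bound the largest admissible inflation but do not determine it.

Section 2 gives two algorithms that generate the daily record. Section 3 states the main results, and Section 4 applies them to the rain model and to two other count models. All proofs are in the appendix.

## 2 Methods

Fix $N\ge2$, and let $Y=(Y_i)_{i\in\mathbb Z}$ be a random zero-one sequence, with $Y_i=1$ if it rains on day $i$. For $r=0,\dots,N-1$, the count of week $k$ in *calendar* $r$ is

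$$
X_k^{(r)}=\sum_{i=(k-1)N-r+1}^{kN-r}Y_i .
$$

We write $X_k=X_k^{(0)}$. Throughout, $f$ is a mass function that is positive on $\{0,\dots,N\}$ and zero elsewhere, and $G(z)=\sum_x f(x)z^x$. We call $f$ log-concave if $f(x)^2\ge f(x-1)f(x+1)$ for $1\le x\le N-1$. It is log-concave on $\{1,\dots,N\}$ if this holds for $2\le x\le N-1$.

**Definition.** The law $f$ is *compatible* with a set of calendars if there is one sequence $Y$ such that, for each $r$ in the set, $(X_k^{(r)})_{k\in\mathbb Z}$ is i.i.d. with law $f$. It is *calendar-free* if it is compatible with all $N$ calendars.

Allowing a different law in each calendar would add nothing. Totals over $k$ weeks in two calendars differ by at most $N$, so taking $k$th roots of their generating functions shows that the two laws agree.

The law $f$ is calendar-free if and only if some strictly stationary $Y$ has i.i.d. counts $X_k$ with law $f$. One direction is immediate. For the other, the laws of $Y$ that work for all calendars form a convex, weakly compact, shift-invariant set. A limit point of averages of shifts is stationary and belongs to this set.

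For $0\le r\le N$, let $A_k^{(r)}$ be the number of rain days among the last $r$ days of week $k$ in calendar 0. We call it the *carry*, since

$$
X_k^{(r)}=A_{k-1}^{(r)}+X_k-A_k^{(r)}. \tag{2}
$$

Both algorithms draw $X_k$ independently from $f$ and then choose the new carry from the old carry and $X_k$. Let

$$
\nu_r(a)=\frac{f(a)}{f(0)+\dots+f(r)},\qquad a=0,\dots,r .
$$

A randomized rule $(A,X)\mapsto A'$ is *$r$-balanced* if

$$
(A,X)\sim\nu_r\otimes f\quad\Longrightarrow\quad (A',\,A+X-A')\sim\nu_r\otimes f. \tag{3}
$$

Lemma A.1 shows that this one-week condition makes the counts (2) independent.

### 2.1 A daily record for all calendars

Suppose that $f$ is log-concave. For $a,x\in\{0,\dots,N\}$ and $u\in(0,1)$, define

$$
e(a,x,u)=\min\{j\in\mathbb Z:\ f(j)f(a+x-j)\ge u f(a)f(x)\},
$$

$$
\Phi_r(a,x,u)=\min\{x,\ r-a+e(a,x,u)\},\qquad a\le r\le N. \tag{4}
$$

Week $k$ is generated from week $k-1$ in three steps.

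**Count step:** draw $X_k$ from $f$ and $U_k$ uniformly on $(0,1)$, independently of each other and of the past.

**Carry step:** set $A_k^{(r)}=\Phi_r(A_{k-1}^{(r)},X_k,U_k)$ for $r=0,\dots,N$, with the same $U_k$ for every $r$.

**Day step:** set $Y_{kN-r}=A_k^{(r+1)}-A_k^{(r)}$ for $r=0,\dots,N-1$.

The next theorem shows that the last step returns zeros and ones with the correct total, and that all calendars are balanced at once.

**Theorem 2.1.** *Let $f$ be positive and log-concave.*

*(a) Suppose that $a_0=0$ and $a_{r+1}-a_r\in\{0,1\}$ for $0\le r<N$, and put $a_r'=\Phi_r(a_r,x,u)$. Then $a_0'=0$, $a_N'=x$, and $a_{r+1}'-a_r'\in\{0,1\}$ for $0\le r<N$.*

*(b) For each $r$, the rule $A'=\Phi_r(A,X,U)$, with an independent uniform $U$, is $r$-balanced.*

If $f$ is uniform or truncated geometric, then $e=\max(0,a+x-N)$. In that case (4) is the deterministic box-ball rule with box capacity $N$ and carrier capacity $r$.

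### 2.2 A daily record for two calendars

With only calendars 0 and $r$ to satisfy, $f(0)$ may be much larger. Let $q_m$ be the quantile function of $A$ given $A+X=m$, where $(A,X)\sim\nu_r\otimes f$. Write $A_k=A_k^{(r)}$.

**Count step:** draw $X_k$ from $f$, independently of the past, and put $m=A_{k-1}+X_k$.

**Carry step:** draw $A_k$ from the conditional law of $q_m(1-U)$ given $q_m(U)=A_{k-1}$, where $U$ is uniform on $(0,1)$.

**Day step:** place $X_k-A_k$ rain days among the first $N-r$ days of the week and $A_k$ among the last $r$ days.

**Theorem 2.2.** *Let $1\le r\le N-1$, and let $f$ be positive on $\{0,\dots,N\}$ and log-concave on $\{1,\dots,N\}$. Suppose that*

$$
f(0)f(m)\le\sum_{a=m-N+r}^{r}f(a)f(m-a)\qquad\text{whenever }\max(r,N-r)<m\le N. \tag{5}
$$

*Then the carry step is $r$-balanced, and almost surely $0\le A_k\le r$ and $0\le X_k-A_k\le N-r$. Thus the day step can always be performed.*

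## 3 Statistical Theory

We first treat general count distributions, then model (1), and finally hidden Markov models for the daily record.

### 3.1 General count distributions

**Theorem 3.1.** *Every positive log-concave mass function on $\{0,\dots,N\}$ is calendar-free.*

Log-concavity is also necessary up to a factor that depends only on $N$. Let $f^*$ be the least log-concave majorant of $f$ on $\{0,\dots,N\}$.

**Theorem 3.2.** *Let $f$ be positive and calendar-free. Then $f\le f^*\le Nf$, and*

$$
f(0)f(m)\le (N-m+1)f(j)f(m-j),\qquad 0<j<m\le N. \tag{6}
$$

*In particular, for $N=2$ a positive law is calendar-free if and only if it is log-concave.*

For two calendars there is an exact criterion, valid for any log-concave law whose mass at zero has been modified.

**Theorem 3.3.** *Let $1\le r\le N-1$, and let $f$ be positive on $\{0,\dots,N\}$ and log-concave on $\{1,\dots,N\}$. Then $f$ is compatible with calendars $0$ and $r$ if and only if (5) holds.*

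### 3.2 The mixture model with a degenerate component

For $0\le\pi_1<1$ and $0<p<1$, define the *inflation ratio*

$$
R=1+\frac{\pi_1}{(1-\pi_1)(1-p)^N}.
$$

This is the probability of a dry week divided by the part of it that comes from the binomial component. Also put

$$
R_{N,r}=\min_{\max(r,N-r)<m\le N}\ \binom Nm^{-1}\sum_{a=m-N+r}^{r}\binom Na\binom N{m-a}. \tag{7}
$$

Then $R_{N,r}=R_{N,N-r}$ and $R_{N,1}=N^2$.

**Corollary 3.1.** *Consider (1) with constants $0\le\pi_1<1$ and $0<p<1$.*

*(a) For $1\le r\le N-1$, it is compatible with calendars $0$ and $r$ if and only if $R\le R_{N,r}$.*

*(b) It is calendar-free if $R\le 2N/(N-1)$, and only if $R\le 2N$.*

When the parameters vary, a shifted week overlaps two weeks with slightly different parameters, so we allow a vanishing error. Call (1) *asymptotically compatible* with a set of calendars if there are daily records, one for each $n$, such that for every $r$ in the set

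$$
\Delta_{n,r}=d_{TV}\Big(\mathcal L(X_1^{(r)},\dots,X_n^{(r)}),\ \bigotimes_{k=1}^n f_{k/n}\Big)\longrightarrow0 .
$$

This distance concerns the whole sample. When it vanishes, no test of (1) based on the counts of one of these calendars has asymptotic power above its level. Let $R(t)$ be the inflation ratio at time $t$, and let $\bar R=\max_{0\le t\le1}R(t)$.

**Theorem 3.4.** *Let $\pi_1(t)$ and $p(t)$ be Lipschitz on $[0,1]$, with $0\le\pi_1(t)<1$ and $0<p(t)<1$.*

*(a) For $1\le r\le N-1$, model (1) is asymptotically compatible with calendars $0$ and $r$ if and only if $\bar R\le R_{N,r}$.*

*(b) It is asymptotically compatible with all calendars if $\bar R\le 2N/(N-1)$, and only if $\bar R\le 2N$.*

*Under either sufficient condition, one can achieve $\Delta_{n,0}=0$, and $\Delta_{n,r}=O(n^{-1/2})$ for the other calendars concerned.*

The constant-proportion model of Cao and Yao (2012) is included as a special case.

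### 3.3 Hidden Markov models for the daily record

Daily rain is commonly described by a Markov chain (Gabriel and Neumann 1962) or a hidden Markov model (Zucchini and Guttorp 1991). In the latter, the $Y_i$ are conditionally independent given a chain $(Z_i)$, with $P(Y_i=1\mid Z)=b(Z_i)\in[0,1]$. This class includes Markov chains of any finite order.

**Theorem 3.5.** *Let $Y$ be a hidden Markov model whose chain is stationary and irreducible, with finitely many states and period $d$. Suppose that the counts $X_k$ are independent with positive law $f$. If $G$ has a complex zero of multiplicity $j$, then $N$ divides $jd$. Consequently:*

*(a) if the chain is aperiodic, then $f$ is binomial;*

*(b) if $f$ is (1) with constants $0<\pi_1<1$ and $0<p<1$, then $N$ divides $d$.*

The period in (b) cannot be improved. In Section 2.1 the weekly patterns form a finite Markov chain that can reach the dry pattern in one step from anywhere. Its recurrent class, paired with the day of the week, gives an irreducible chain of period $N$.

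Thus a finite-state mechanism with zero inflation can satisfy every analyst, but it must contain a weekly clock. We do not know whether a mixing process with infinitely many states can do the same.

## 4 Applications

### 4.1 Weekly rain counts

For $N=7$, formula (7) gives

$$
R_{7,1}=49,\qquad R_{7,2}=126,\qquad R_{7,3}=245/3 .
$$

All seven analysts can be right if $R\le7/3$. If $14<R\le49$, any two of them can be right, but not all seven. Table 1 converts the bounds on $R$ into bounds on $\pi_1$.

Table 1: Upper limits on $\pi_1$ for $N=7$, rounded to three decimals.

| Requirement | $p=0.3$ | $p=0.4$ | $p=0.5$ | $p=0.6$ |
|---|---|---|---|---|
| All calendars, sufficient ($R\le7/3$) | 0.099 | 0.036 | 0.010 | 0.002 |
| All calendars, necessary ($R\le14$) | 0.517 | 0.267 | 0.092 | 0.021 |
| Sunday and Monday, exact ($R\le49$) | 0.798 | 0.573 | 0.273 | 0.073 |

For Edmonton, Cao and Yao (2012) report fitted probabilities of zero and seven rain days. These are 7.4% and 0.200% in 1973, and 21.1% and 0.042% in 1986–1987. Solving (1) gives $R\approx3.3$ and $R\approx4.5$.

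Each of these two fitted laws is therefore compatible with any two calendars. Neither can arise, with independent counts, from a stationary irreducible aperiodic finite-state hidden Markov model. For all seven calendars, both lie in the range that our bounds leave undecided.

### 4.2 Other models for overdispersed counts

For two other standard families, Theorems 3.1 and 3.2 give a complete answer for every $N$. Taking $m=N$ and $j=1$ in (6) gives $f(N)/f(N-1)\le f(1)/f(0)$. Hence a strictly log-convex law is never calendar-free.

The symmetric beta-binomial law with parameter $c>0$ has $f(x)\propto h(x)h(N-x)$, where $h(x+1)/h(x)=(x+c)/(x+1)$. It is log-concave for $c\ge1$ and strictly log-convex for $c<1$. It is therefore calendar-free exactly when its intraclass correlation $1/(2c+1)$ is at most $1/3$.

Likewise, the Conway–Maxwell–binomial law $f(x)\propto\binom Nx^c\theta^x$ (Kadane 2016) is calendar-free exactly when $c\ge0$.

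## Appendix

We write $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence. We use the data processing inequality and Pinsker's inequality $d_{TV}\le(D/2)^{1/2}$. We also use superadditivity: the divergence from a product law is at least the sum of the marginal divergences over disjoint blocks. The letter $C$ denotes constants that do not depend on $n$ or $k$.

*Proof of Theorem 2.1.*

The value $j=\min(a,x)$ satisfies the inequality that defines $e$, and the left side of that inequality vanishes for $j<\max(0,a+x-N)$. Hence

$$
\max(0,a+x-N)\le e(a,x,u)\le\min(a,x). \tag{8}
$$

This gives $a_0'=0$ and $a_N'=x$.

Fix $x$ and $u$, and write $e(a)=e(a,x,u)$. We claim that

$$
e(a)\le e(a+1)\le e(a)+1,\qquad 0\le a<N. \tag{9}
$$

Put $Q(a,j)=f(j)f(a+x-j)/\{f(a)f(x)\}$. The ratios $\rho(i)=f(i+1)/f(i)$, $0\le i<N$, are positive and nonincreasing.

If $j=e(a)$, then $j\le a$, and so

$$
Q(a+1,j+1)=Q(a,j)\frac{\rho(j)}{\rho(a)}\ge u .
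$$

If $j=e(a+1)$, then (8) gives $a\le a+x-j<N$, and so

$$
Q(a,j)=Q(a+1,j)\frac{\rho(a)}{\rho(a+x-j)}\ge u .
$$

These two inequalities prove (9).

Now consider $r-a_r+e(a_r)$ as $r$ increases by one. It increases by 1 if $a_{r+1}=a_r$, and by 0 or 1 if $a_{r+1}=a_r+1$. Taking the minimum with $x$ keeps the increments in $\{0,1\}$. This proves (a).

For (b), let $(A,X)\sim\nu_r\otimes f$ and $M=A+X$. Condition on $M=m$, and put $w(a)=f(a)f(m-a)$ and $V=Uw(A)$. The conditional mass function of $A$ is proportional to $w(a)I(a\le r)$. Hence $(A,V)$ is uniform on $\{(a,v):a\le r,\ 0<v\le w(a)\}$, with respect to counting measure times Lebesgue measure.

The sequence $w$ is log-concave on its support, which is an interval, and is symmetric about $m/2$. Therefore

$$
\{a:w(a)\ge V\}=\{e,\dots,m-e\},
$$

where $e=e(A,X,U)$ depends only on $(M,V)$. Given $(M,V)$, the variable $A$ is thus uniform on $\{e,\dots,\min(r,m-e)\}$. Its reflection in this interval is

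$$
e+\min(r,m-e)-A=\min(r-A+e,\ X)=A'.
$$

So $(A',M)$ has the same law as $(A,M)$, which is (3). $\square$

*Proof of Theorem 2.2.*

Given $A+X=m$, the old and new carries have the law of $(q_m(U),q_m(1-U))$. The two coordinates have the same distribution, which gives (3) and $0\le A'\le r$. With $c=m-N+r$, it remains to show that almost surely

$$
c\le q_m(U)+q_m(1-U)\le m. \tag{10}
$$

Let $w(a)=f(a)f(m-a)$ and $W[i,j]=\sum_{a=i}^jw(a)$. In the rest of this proof, $A$ has mass function proportional to $w(a)I(a\le r)$. If $m\le r$, this law is symmetric about $m/2$, and the sum in (10) equals $m$. So assume that $m>r$.

Stochastic order is equivalent to the order of quantile functions, and $-q_m(1-u)$ is the quantile function of $-A$ for almost every $u$. Hence (10) follows if, for every integer $j$,

$$
P(A\ge j)\le P(A\le m-j), \tag{11}
$$

$$
P(A\le j)\le P(A\ge c-j). \tag{12}
$$

If $m-j\ge r$, the right side of (11) is 1. Otherwise symmetry gives $W[j,r]=W[m-r,m-j]\le W[0,m-j]$. This proves (11).

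For (12), let $l=\max(1,m-N)$. On $[l,m-l]$ the sequence $w$ is positive, symmetric and log-concave, so it is nonincreasing in $|a-m/2|$. We use the following consequence:

($*$) Among subintervals of $[l,m-l]$ of a given length, the one starting at $l$ has the least weight.

Indeed, moving $[i,i+h-1]$ one step to the right changes its weight by $w(i+h)-w(i)$. This change is nonnegative while $2i+h\le m$ and nonpositive afterwards, and the two end positions have equal weight.

Suppose first that $m>N$. Then $A$ takes values in $[l,r]$ and $c=l+r$, so (12) is trivial unless $l\le j<r$. In that range it reads $W[l,j]\le W[l+r-j,r]$, which follows from ($*$).

Suppose next that $m\le N$. Then $A$ takes values in $[0,r]$, so (12) is trivial unless $0\le j<c$. In that case $1\le c\le r$ and $m>\max(r,N-r)$, and (5) says that $w(0)\le W[c,r]$. By ($*$), $W[1,j]\le W[c-j,c-1]$. Adding the two inequalities gives $W[0,j]\le W[c-j,r]$, which is (12). $\square$

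The next lemma is the standard argument behind Burke's property; compare Theorem 1.4 of Croydon and Sasada (2019).

**Lemma A.1.** *Let an $r$-balanced rule satisfy $0\le A'\le\min(r,X)$. Drive it by i.i.d. counts $(X_k)_{k\in\mathbb Z}$ with law $f$ and independent randomizations. Then the recursion has a unique solution $(A_k)_{k\in\mathbb Z}$, each $A_k$ has law $\nu_r$, and the variables $X_k'=A_{k-1}+X_k-A_k$ are i.i.d. with law $f$.*

*Proof.* A count $X_k=0$ forces $A_k=0$, and such counts occur arbitrarily far in the past. So $A_k$ is a fixed function of the inputs up to time $k$, and $(A_k)$ is a stationary Markov chain. The state 0 can be reached from every state, so the invariant law is unique. By (3) it is $\nu_r$.

Fix $i$. We show by induction on $k\ge i$ that $(X'_{i+1},\dots,X'_k,A_k)$ has law $f^{\otimes(k-i)}\otimes\nu_r$. The case $k=i$ has just been proved. If the claim holds for $k$, then $(A_k,X_{k+1})$ has law $\nu_r\otimes f$. This pair and the next randomization are independent of $X'_{i+1},\dots,X'_k$. Now (3) gives the claim for $k+1$. $\square$

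*Proof of Theorem 3.1.*

Run the algorithm of Section 2.1 with two-sided inputs $(X_k,U_k)$. By (8) and Theorem 2.1(b), Lemma A.1 applies to each $r$. When $X_k=0$, all the carries vanish. Starting from such a week, Theorem 2.1(a) shows inductively that the $Y_i$ are zeros and ones, that week $k$ has total $X_k$, and that its last $r$ days have total $A_k^{(r)}$. By (2) and Lemma A.1, the counts in each calendar are i.i.d. with law $f$. $\square$

The necessary conditions rest on an invariance under exponential tilting.

**Lemma A.2.** *If $f$ is calendar-free and $\theta>0$, then $g(x)=f(x)\theta^x/G(\theta)$ is calendar-free.*

*Proof.* Let $P$ be the law of a daily record that works for $f$ in all calendars. Define a probability $P_n$ by

$$
\frac{dP_n}{dP}=\frac{\theta^{Y_1+\dots+Y_{nN}}}{G(\theta)^n}.
$$

In any calendar $r$, weeks $2,\dots,n$ lie within days $1,\dots,nN$ and cover all but $N$ of them. Therefore

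$$
\frac{dP_n}{dP}\le C\prod_{k=2}^n\frac{\theta^{X_k^{(r)}}}{G(\theta)} .
$$

Under $P_n$, the law of $(X_2^{(r)},\dots,X_n^{(r)})$ thus has density at most $C$ with respect to $g^{\otimes(n-1)}$. Its divergence from that product is at most $\log C$.

Fix $\ell$. The blocks of $\ell$ consecutive weeks can be split into $\ell$ families of disjoint blocks. Superadditivity gives

$$
\sum_{k=2}^{n-\ell+1}D\Big(\mathcal L_{P_n}(X_k^{(r)},\dots,X_{k+\ell-1}^{(r)})\,\Big\|\,g^{\otimes\ell}\Big)\le\ell\log C .
$$

By Pinsker's and Jensen's inequalities, the average total variation distance of these blocks from $g^{\otimes\ell}$ tends to zero.

Let $Q_n$ be the average over $k=1,\dots,n$ of the laws of $(Y_{i+kN})_{i\in\mathbb Z}$ under $P_n$. For any fixed block of $\ell$ weeks, all but a bounded number of these shifts lie within weeks $2,\dots,n$. So, in every calendar, the law of that block under $Q_n$ converges to $g^{\otimes\ell}$. Since $\{0,1\}^{\mathbb Z}$ is compact, $(Q_n)$ has a weak limit point, and this limit works for $g$. $\square$

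*Proof of Theorem 3.2.*

Suppose that $(X_0,X_1,X_2)=(0,m,0)$. The $j$th rain day of week 1 is a day $i\in\{j,\dots,N-m+j\}$. In the calendar that has a week ending on day $i$, that week and the next have counts $j$ and $m-j$. Summing over $i$ gives

$$
f(0)^2f(m)\le(N-m+1)f(j)f(m-j).
$$

By Lemma A.2 the same inequality holds for every tilt of $f$, that is,

$$
\frac{f(0)^2f(m)}{G(\theta)}\le(N-m+1)f(j)f(m-j),\qquad\theta>0 .
$$

Letting $\theta\to0$ proves (6). For $N=2$, inequality (6) is log-concavity, and Theorem 3.1 gives the converse.

Next suppose that $\tau=f^*(j)/f(j)>1$. Then $j$ lies inside a linear piece of $\log f^*$ whose endpoints $i<j<l$ are points where $f^*=f$. Choose $\theta$ so that the slope of this piece is $-\log\theta$. The tilted law $g$ attains its maximum at both $i$ and $l$, and $g(i)=g(l)=\tau g(j)$.

Let $\alpha$, $\beta$ and $\gamma$ be the $g$-probabilities of $\{x<j\}$, $\{x>j\}$ and $\{j\}$. Take a daily record that works for $g$. The sum over a window of $N$ days changes by at most one when the window moves by one day. So if $X_0$ and $X_1$ lie strictly on opposite sides of $j$, one of the $N-1$ intermediate windows has sum $j$. Hence $2\alpha\beta\le(N-1)\gamma$.

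We have $\alpha+\beta+\gamma=1$ and $\alpha,\beta\ge\tau\gamma$. Since $\alpha\beta/(\alpha+\beta+\gamma)$ is increasing in $\alpha$ and in $\beta$,

$$
(N-1)\gamma\ge\frac{2\alpha\beta}{\alpha+\beta+\gamma}\ge\frac{2\tau^2}{2\tau+1}\,\gamma>\Big(\tau-\frac12\Big)\gamma .
$$

Thus $\tau<N$. $\square$

*Proof of Theorem 3.3.*

Sufficiency follows from Theorem 2.2, Lemma A.1 and (2).

For necessity, fix $m$ as in (5), and consider the event

$$
(X_0,X_1,\dots,X_{2k})=(0,m,0,m,\dots,0),
$$

which has probability $f(0)^{k+1}f(m)^k$. On this event, for each odd $i<2k$, equation (2) gives $(X_i^{(r)},X_{i+1}^{(r)})=(m-a,a)$, where $a=A_i^{(r)}$ satisfies $m-N+r\le a\le r$. Independence in calendar $r$ gives

$$
f(0)^{k+1}f(m)^k\le\Big\{\sum_{a=m-N+r}^rf(a)f(m-a)\Big\}^k .
$$

Taking $k$th roots and letting $k\to\infty$ gives (5). $\square$

*Proof of Corollary 3.1.*

Put $\theta=p/(1-p)$ and $\kappa=(1-\pi_1)(1-p)^N$. Then $f(0)=\kappa R$, and $f(x)=\kappa\binom Nx\theta^x$ for $x\ge1$. So $f$ is log-concave on $\{1,\dots,N\}$. All arguments of $f$ on the right side of (5) are positive, so (5) reduces to $R\le R_{N,r}$. This proves (a).

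Also $f(0)f(2)/f(1)^2=R(N-1)/(2N)$. Theorem 3.1 applies when this ratio is at most 1, while (6) with $m=2$ requires it to be at most $N-1$. This proves (b). $\square$

*Proof of Theorem 3.4.*

For necessity, fix $t\in(0,1)$. Shift the $n$th daily record by $\lfloor nt\rfloor$ weeks and take a weak limit point. In each calendar concerned, the limit has i.i.d. counts with law $f_t$. Corollary 3.1 then bounds $R(t)$, and continuity extends the bound to $t=0$ and $t=1$.

For sufficiency, run the algorithm of Section 2.2 for (a), or of Section 2.1 for (b). Use the law $f_{k/n}$ in week $k$ for $1\le k\le n$, the law $f_0$ in earlier weeks, and $f_1$ in later weeks. The constraints in Theorems 2.1(a) and 2.2 hold for every admissible old carry, so the result is a zero-one sequence. Clearly $\Delta_{n,0}=0$.

Fix one of the other calendars $r$. Let $\mu_k$ be the law $\nu_r$ formed from $f_{k/n}$, and let $\eta_k$ be the actual law of $A_k^{(r)}$. By Lemma A.1, $\eta_0=\mu_0$. The values $f_t(x)$ are Lipschitz in $t$ and bounded below by some $\delta>0$. Hence

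$$
\max_a\Big|\log\frac{\mu_{k-1}(a)}{\mu_k(a)}\Big|\le\frac Cn,\qquad D(\mu_{k-1}\|\mu_k)\le\sum_a\frac{\{\mu_{k-1}(a)-\mu_k(a)\}^2}{\mu_k(a)}\le\frac C{n^2}. \tag{13}
$$

The transition of the carry in week $k$ preserves $\mu_k$, and sends every state to 0 with probability at least $\delta$. Therefore

$$
d_{TV}(\eta_k,\mu_k)\le(1-\delta)\{d_{TV}(\eta_{k-1},\mu_{k-1})+C/n\},
$$

and so $d_{TV}(\eta_k,\mu_k)\le C/n$ for all $k\le n$.

Let $D_k$ be the divergence of the law of $(X_1^{(r)},\dots,X_k^{(r)},A_k^{(r)})$ from $f_{1/n}\otimes\dots\otimes f_{k/n}\otimes\mu_k$, so that $D_0=0$. By (3), week $k$ turns an old carry with law $\mu_k$ into a shifted count and a new carry with joint law $f_{k/n}\otimes\mu_k$. Data processing gives

$$
\begin{aligned}
D_k&\le D\Big(\mathcal L(X_1^{(r)},\dots,X_{k-1}^{(r)},A_{k-1}^{(r)})\,\Big\|\,f_{1/n}\otimes\dots\otimes f_{(k-1)/n}\otimes\mu_k\Big)\\
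&=D_{k-1}+D(\mu_{k-1}\|\mu_k)+\sum_a\{\eta_{k-1}(a)-\mu_{k-1}(a)\}\log\frac{\mu_{k-1}(a)}{\mu_k(a)} .
\end{aligned}
$$

By (13) and the bound on $d_{TV}(\eta_{k-1},\mu_{k-1})$, the last two terms are at most $C/n^2$. Thus $D_n\le C/n$, and Pinsker's inequality gives $\Delta_{n,r}=O(n^{-1/2})$. $\square$

*Proof of Theorem 3.5.*

We use two parts of the Perron–Frobenius theorem (Seneta 2006, Chapter 1). The spectral radius of an irreducible nonnegative matrix is an eigenvalue with a positive eigenvector. The eigenvalues of modulus one of an irreducible stochastic matrix with period $d$ are the $d$th roots of unity.

Let $K$ be the transition matrix of the chain and $v$ its stationary row vector. Put $T(z)=K\,\mathrm{diag}\{1-b(s)+b(s)z\}$. Independence of the counts gives

$$
G(z)^k=E\,z^{Y_1+\dots+Y_{kN}}=v\,T(z)^{kN}\mathbf 1 .
$$

For $z>0$, the matrix $T(z)$ is nonnegative and irreducible. Let $\lambda(z)$ be its spectral radius. Comparing $\mathbf 1$ with a positive eigenvector and letting $k\to\infty$ shows that $G(z)=\lambda(z)^N$. Hence

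$$
\det\{G(z)^{1/N}I-T(z)\}=0,\qquad z>0 .
$$

This identity persists under analytic continuation along any path that avoids the zeros of $G$. Continue it from $z=1$ along a loop that winds once around a zero of multiplicity $j$ and around no other zero. The matrix returns to $T(1)=K$, while the value of $G^{1/N}$ changes from 1 to $\omega=\exp(2\pi\sqrt{-1}\,j/N)$. So $\omega$ is an eigenvalue of $K$. It follows that $\omega^d=1$, that is, $N$ divides $jd$.

If $d=1$, the polynomial $G$, which has degree $N$, has a single zero of multiplicity $N$. Its coefficients are positive and $G(1)=1$, so $G(z)=(1-p+pz)^N$ for some $p\in(0,1)$. This proves (a).

In (b), $G(z)=\pi_1+(1-\pi_1)(1-p+pz)^N$. Its derivative vanishes only at $z=-(1-p)/p$, where $G=\pi_1>0$. All zeros of $G$ are therefore simple, and $N$ divides $d$. $\square$
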